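\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathfrak e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}

\title[Matrix white noise and products in band form]{Tracy--Widom fluctuations for Schr\"odinger operators with matrix white noise and for products of Wishart matrices in narrow band form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider a Schr\"odinger operator on the half-line with a confining potential of polynomial growth and an $r\times r$ GOE ($\beta=1$) or GUE ($\beta=2$) white noise. We prove that its ground state energy has Tracy--Widom fluctuations with parameter $\beta$ as $r\to\infty$. We apply this to the product of two independent $n\times n$ real or complex Wishart matrices, each reduced to Householder band form with bandwidth $r$, whose aspect ratios converge at rate $n^{-1/3}$. For $r=1$ the largest eigenvalue is known to follow a Tracy--Widom law with a parameter greater than $\beta$. We show that the classical parameter returns whenever $r\to\infty$, however slowly, provided $r\le n^{1/5-\delta}$.
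\end{abstract}
\maketitle

\section{Introduction}
The largest eigenvalue of a product of two independent Laguerre matrices depends on which matrices are used to realize the ensemble. For dense Wishart matrices, Bouchaud, Laloux, Miceli and Potters \cite{BLMP} conjectured a Tracy--Widom limit, and results on products of Ginibre matrices \cite{LWZ,Real} give the classical laws: $TW_1$ in the real case and $TW_2$ in the complex case. For the tridiagonal models of Dumitriu and Edelman \cite{DE}, Gelbaum \cite{G} found instead the law $TW_{\gamma\beta}$ of Ram\'irez, Rider and Vir\'ag \cite{RRV}, where $\gamma>1$ depends on the aspect ratios and equals $2$ for identically distributed factors. He asked whether anything like this dependence occurs for the classical ensembles. The purpose of this paper is to find where, between the tridiagonal and the dense model, the non-classical parameter is lost.

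The two models are the ends of one family. Householder transformations reduce an $n\times n$ Wishart matrix to a band matrix with any prescribed number $r$ of diagonals on each side of the main one \cite{BV}. The choice $r=1$ gives the tridiagonal model, and $r=n$ leaves the matrix as it is. The spectrum of each factor is the same for every $r$, but the spectrum of the product is not.

The edge of such a product is governed by a random operator. Throughout, $\beta=1$ and $\F=\R$, or $\beta=2$ and $\F=\C$. A standard Gaussian $g\in\F$ has $\mathbb E|g|^2=1$. Let $G_r$ be the $r\times r$ GOE or GUE matrix with standard Gaussians above the diagonal and $N(0,2/\beta)$ variables on it. Let $W$ be the matrix Brownian motion with $W(y)-W(x)\sim\sqrt{(y-x)/r}\,G_r$. For a scalar potential $V$ put
\[H=-\frac{d^2}{dx^2}+V(x)+W'(x)\quad\text{on }L^2([0,\infty);\F^r),\]
with a Dirichlet condition at $0$, and let $\Lambda_r$ be its smallest eigenvalue. Our results are the following.

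\begin{thm}\label{op}
Let $\beta\in\{1,2\}$. Let $V:[0,\infty)\to\R$ be continuous, with $x^\alpha\le V(x)\le x^{1/\alpha}$ for some $\alpha\in(0,1)$ and all large $x$. There are constants $\ell\in\R$ and $\kappa>0$, depending only on $V$ and $\beta$, such that
\[\frac{r^{2/3}(\ell-\Lambda_r)}{\kappa}\stackrel d\to TW_\beta\qquad(r\to\infty).\]
\end{thm}

For integers $p,q\ge n$ write $\mu_i=(\sqrt n+\sqrt i)^2$, $i=p,q$, and
\begin{gather*}
D_n=\frac{\sqrt{np}}{\mu_p}+\frac{\sqrt{nq}}{\mu_q},\qquad S_n=\frac1{\mu_p}+\frac1{\mu_q},\qquad \eps=\Big(\frac{2rS_n}{D_n^2}\Big)^{1/3},\qquad\sigma_n=\mu_p\mu_qD_n\eps^2,\\
\gamma_n=\frac{D_n}{S_n}\Big(\frac1{\sqrt{np}}+\frac1{\sqrt{nq}}\Big)=1+\frac{p\mu_q+q\mu_p}{\sqrt{pq}\,(\mu_p+\mu_q)}.
\end{gather*}

\begin{thm}\label{prod}
Let $X^p$ and $X^q$ be the band forms, with bandwidth $r=r(n)$, of two independent $n\times n$ Wishart matrices over $\F$ with identity covariance and $p,q\ge n$ degrees of freedom. Assume that $p/n$ and $q/n$ converge to finite limits with error $O(n^{-1/3})$. Let $\gamma=\lim\gamma_n$, and let $\Lambda_r,\ell,\kappa$ correspond to $V(x)=\gamma x/2$. Let $\lambda_{\max}$ be the largest eigenvalue of $X^pX^q$.
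\begin{enumerate}
\item[(i)] If $r$ is fixed, then $(\lambda_{\max}-\mu_p\mu_q)/\sigma_n\stackrel d\to-\Lambda_r$. For $r=1$ the limit is $(\gamma/2)^{2/3}\,TW_{\gamma\beta}$.
\item[(ii)] If $r\to\infty$ and $r\le n^{1/5-\delta}$ for some $\delta>0$, then
\[\frac{\lambda_{\max}-\mu_p\mu_q+\ell\sigma_n}{\kappa\, r^{-2/3}\sigma_n}\stackrel d\to TW_\beta.\]
\end{enumerate}
\end{thm}

The scale $r^{-2/3}\sigma_n$ does not depend on $r$. In the range (ii) the aspect ratios affect only the centering and the scale, and no rate of growth is required of $r$. The case $r=1$ of (i) is the theorem of \cite{G}, where the two bidiagonal factors of each matrix are multiplied in the opposite order. Our $\gamma$ is the first expression in \cite[(2.8)]{G}; in the simplified expression printed there, $\mu_p$ and $\mu_q$ are interchanged in the numerator.

Theorem \ref{op} was known for $V(x)=x/2$. In that case $H$ is a rescaling of the multivariate stochastic Airy operator of Bloemendal and Vir\'ag \cite{BV}, and $-(2r)^{2/3}\Lambda_r\sim TW_\beta$ for every $r$, because $H$ is the limit of a single Gaussian matrix written in band form. That argument is not available for other slopes, which also occur as the edge limits of the block ensembles of Rider and Valk\'o \cite{RV}. General operators with matrix white noise are studied for fixed $r$ in \cite{GL}. For constant $V$, spectral determinants and the density of states are studied in \cite{FLO,F} through the matrix Riccati equation, whose large $r$ limit was found by Allez and Dumaz \cite{AD}. The eigenvalues of the Riccati flow form a Dyson Brownian motion in a cubic potential. The edge universality theorems for such motions \cite{AH,HXX} describe the extreme particle at a finite time, whereas $\Lambda_r$ is determined by whether a motion started at infinity ever explodes.

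Our method is to cut the half-line at one point. This turns the event $\{\Lambda_r>\lambda\}$ into the positivity of a sum of two independent invariant $r\times r$ matrices, and for such sums there is a Tracy--Widom theorem of Ji and Park \cite{JP}. Most of the work lies in verifying its hypotheses. In the next section we give the setup and prove both theorems. Section 3 contains some remarks and open questions.

\section{Proof of Theorems \ref{op} and \ref{prod}}
\subsection{Wishart matrices in band form}
Let $\chi_k$ be the length of a standard Gaussian vector in $\R^k$. Let $B^p$ be the $n\times n$ upper triangular matrix with independent entries
\[B^p_{jj}=\frac{\chi_{\beta(p-j+1)}}{\sqrt\beta},\qquad B^p_{jk}\text{ standard Gaussian for }j<k<j+r,\qquad B^p_{j,j+r}=\frac{\chi_{\beta(n-r-j+1)}}{\sqrt\beta},\]
and zeros elsewhere. It is obtained from a $p\times n$ Gaussian matrix by alternating Householder transformations on the left and right \cite[(2.5)]{BV}. The band form of the Wishart matrix is $X^p=(B^p)^*B^p$.

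\subsection{Notation and setup}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator and $L^2$ norms, $\tr$ for the normalized trace, and $m_\nu(z)=\int\nu(du)/(u-z)$. Constants $c,C>0$ never depend on $r$ or $n$. Put
\[K_r=\sup_{0\le x<y\le x+1}\frac{\|W(y)-W(x)\|}{(y-x)^{1/3}\log(e+x)}.\]
We have $\PP(\|G_r\|>(C+t)\sqrt r)\le2e^{-rt^2/4}$. A union bound over dyadic intervals shows that $(K_r)$ is tight, and that $\PP(K_r\le K)\to1$ as $r\to\infty$ if the constant $K$ is large. Let $\Omega=\{K_r\le K\}$. The estimates in this subsection are deterministic and hold on $\Omega$.

As in \cite{RRV,BV}, the noise is defined by integration by parts:
\begin{equation}\label{parts}
\int_a^b\<f,dWf\>=\<f(b),(W(b)-W(a))f(b)\>-2\Re\int_a^b\<f',(W-W(a))f\>\,dx.
\end{equation}
This is additive in the interval. Cut an interval $J$ into pieces of length at most $1$, and on each use $\sup|f|^2\le\|f\|^2/(b-a)+2\|f\|\|f'\|$. This gives
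\[\Big|\int_J\<f,dWf\>\Big|\le\frac12\int_J|f'|^2+C\int_J\log^2(e+x)|f|^2,\]
with $C$ uniform when the length of $J$ is bounded below. Set
\[Q^\lambda_J(f)=\int_J\big(|f'|^2+(V-\lambda)|f|^2\big)+\int_J\<f,dWf\>,\qquad\|f\|_*^2=\int_J|f'|^2+(1+|V|)|f|^2.\]
We omit $J$ when $J=[0,\infty)$. For $\lambda$ in a bounded set,
\begin{equation}\label{coer}
c\|f\|_*^2-C\|f\|^2\le Q^\lambda_J(f)\le C\|f\|_*^2,
\end{equation}
and for every $M\ge1$ there is $x_M\ge1$ such that
\begin{equation}\label{far}
Q^\lambda_{[x,\infty)}(f)\ge\int_x^\infty\Big(\frac12|f'|^2+2M^2|f|^2\Big)\ge M|f(x)|^2\qquad(x\ge x_M).
\end{equation}
The operator $H$ is given by the closed form $Q^0$ on $\{f:\|f\|_*<\infty,\ f(0)=0\}$, and it has discrete spectrum. Write $\Lambda=\Lambda_r$, and let $\Lambda^-$ and $\Lambda^+$ be the smallest Dirichlet eigenvalues on $[0,1]$ and $[1,\infty)$. Then $-C\le\Lambda\le\Lambda^\pm\le C$.

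A solution of $Hf=\lambda f$ on an interval is a $C^1$ function for which $y=f'-Wf$ satisfies
\begin{equation}\label{ode}
f'=Wf+y,\qquad y'=(V-\lambda-W^2)f-Wy.
\end{equation}
For such $f$ the sesquilinear form is a boundary term:
\begin{equation}\label{green}
Q^\lambda_{[a,b]}(\phi,f)=\<\phi(b),f'(b)\>-\<\phi(a),f'(a)\>.
\end{equation}
If $f$ is a solution on $[a,\infty)$ with $\|f\|_*<\infty$, then $(|f|^2)'(x)=-2Q^\lambda_{[x,\infty)}(f)$. By \eqref{far} this is at most $-2|f(x)|^2$ for large $x$, so $|f(x)|^2\le C_ae^{-2x}\|f\|_*^2$. Integrating the same identity over $[x-1,x]$ and using \eqref{far} again gives
\begin{equation}\label{decay}
\int_x^\infty|f|^2+|f'|^2\le C_ae^{-2x}\|f\|_*^2.
\end{equation}

We use two results from the literature. The first is strong asymptotic freeness, proved in \cite{HT} for the GUE and in \cite{S} for the GOE.

\begin{thmA}
The normalized trace and the norm of a fixed polynomial in independent copies of $G_r/\sqrt r$ converge in probability to the trace and the norm of the same polynomial in a free semicircular family, taken in a $C^*$-algebra with faithful trace.
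\end{thmA}

The second is \cite[Theorem 2.5, Proposition 3.2 and Lemma 3.3]{JP}. We have reflected it to the lower edge and removed the normalization of the traces by a shift.

\begin{thmB}
Let $\nu^\pm$ be compactly supported, absolutely continuous probability measures with lower endpoints $b^\pm$. Assume that near $b^\pm$ their densities are comparable to $(u-b^\pm)^{t_\pm}$, with $t_\pm\in(-1,1)$. Let $A_r^\pm$ be deterministic, uniformly bounded, self-adjoint $r\times r$ matrices over $\F$. Assume that $\liminf\lambda_{\min}(A_r^\pm)\ge b^\pm$, and that their empirical spectral measures are within L\'evy distance $r^{-1+o(1)}$ of $\nu^\pm$. Let $O$ be Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$), and let $\ee=\inf\supp(\nu^-\boxplus\nu^+)$. Then for some $\kappa_0>0$ depending only on $\nu^\pm$,
\[\kappa_0^{-1}r^{2/3}\big(\ee-\lambda_{\min}(A_r^-+OA_r^+O^*)\big)\stackrel d\to TW_\beta.\]
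Moreover, there are real numbers $\omega^\pm<b^\pm$ and $m_*>0$ such that
\begin{equation}\label{sub}
m_{\nu^-}(\omega^-)=m_{\nu^+}(\omega^+)=m_*,\qquad\ee=\omega^-+\omega^++1/m_*.
\end{equation}
\end{thmB}

\subsection{Outline of the proof}
For $\lambda<\min\Lambda^\pm$ define self-adjoint $r\times r$ matrices by
\begin{align*}
\<v,A^-(x)v\>&=\min\{Q^\lambda_{[0,x]}(f):f(0)=0,\ f(x)=v\},&&0<x\le1,\\
\<v,A_L^+(x)v\>&=\min\{Q^\lambda_{[x,L]}(f):f(x)=v,\ f(L)=0\},&&1\le x<L\le\infty.
\end{align*}
Put $A^-=A^-(1)$ and $A^+=A^+_\infty(1)$. Then
\[\ee_r(\lambda):=\lambda_{\min}(A^-+A^+)=\min\{Q^\lambda(f):f(0)=0,\ |f(1)|=1\}.\]
This function of $\lambda$ is concave. It has the sign of $\Lambda-\lambda$, since a ground state cannot vanish at $1$ when $\Lambda<\min\Lambda^\pm$.

The matrix $A^-$ depends only on the increments of $W$ in $[0,1]$, and $A^+$ only on those in $[1,\infty)$. Each is defined as soon as $\lambda<\Lambda^\pm$ for its own sign, and we set it to zero otherwise. The two matrices are then independent, and their laws are invariant under conjugation.

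Call $\lambda$ \emph{admissible} if $\PP(\min\Lambda^\pm\ge\lambda+\delta)\to1$ for some $\delta>0$. In that case let $\Omega_\lambda=\Omega\cap\{\min\Lambda^\pm\ge\lambda+\delta\}$. The admissible numbers form a half-line $(-\infty,\lambda_c)$ with $\lambda_c$ finite.

In section 2.4 we fix an admissible $\lambda$ and verify the hypotheses of Theorem B for $A^\pm$. Lemma \ref{macro} gives limit measures and excludes outliers, Lemma \ref{edge} gives the behavior of these measures at the edge, and Lemma \ref{rigid} gives the rate $r^{-1+o(1)}$. In section 2.5 we use concavity to transfer the fluctuations of $\ee_r$ to its zero $\Lambda$. In section 2.6 we compare $X^pX^q$ with $H$.

\subsection{The matrices at the cut}
\begin{lem}\label{apriori}
On $\Omega$ we have $\min\Lambda^\pm\ge\Lambda+c_0$, with $c_0>0$ depending only on $K$ and $V$. On $\Omega_\lambda$ the following hold.
\begin{enumerate}
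\item[(a)] $\|A^-(x)-x^{-1}I\|\le C$ for $0<x\le1$. Also $\|A_L^+(x)\|\le C$, uniformly when $x$ and $1/(L-x)$ are bounded.
\item[(b)] $A_L^+(x)\ge M$ for $x_M\le x<L$, and $A_L^+(x)\le Cx^{1/\alpha}$ for $1\le x\le L-1$.
\item[(c)] $0\le A_L^+(x)-A_\infty^+(x)\le Ce^{-2L}$, uniformly for bounded $x\le L-1$.
\item[(d)] As functions of $\lambda$, the matrices $A^\pm$ extend analytically to a complex disc of radius $c$, where they are bounded by $C$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\psi$ be a normalized Dirichlet ground state on one side of the cut, extended by zero. By \eqref{coer}, $\|\psi\|_*\le C$, so half of its mass lies in a fixed bounded interval. Since $\psi(1)=0$, Gronwall's inequality for \eqref{ode} gives $|\psi'(1)|\ge c$, the derivative being taken from that side. Let $\phi$ be the hat function on $[0,2]$ with $\phi(1)=1$. By \eqref{green} there is a unit vector $v$ with $Q^{\Lambda^\pm}(\phi v,\psi)=-|\psi'(1)|$. Hence $Q^{\Lambda^\pm}(\psi+t\phi v)\le-2ct+Ct^2$ for $t>0$. A small fixed $t$ proves the first claim.

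Now work on $\Omega_\lambda$. In either minimization write $f=\phi v+g$, where $\phi$ is a fixed piecewise linear function with $\phi(x)=1$, and $g$ vanishes at both ends. We have $Q^\lambda(g)\ge\delta\|g\|^2$, and with \eqref{coer} this gives $Q^\lambda(g)\ge c\|g\|_*^2$. So the minimizer satisfies $\|f\|_*\le C|v|$. This proves (a), except for $A^-(x)$ with $x$ small. The coercivity persists for the real part of the form when $\lambda$ moves in a small complex disc, and the Lax--Milgram lemma gives (d).

Let $Y$ be the matrix solution with $Y(0)=0$ and $Y'(0)=I$. By \eqref{ode}, $Y(x)=x(I+O(x))$ and $Y'(x)=I+O(x)$. By \eqref{green}, $A^-(x)=Y'(x)Y(x)^{-1}$. This completes (a). Part (b) follows from \eqref{far} and from a test function supported in $[x,x+1]$.

For (c), let $f$ be the minimizer for $L=\infty$. Let $\phi$ equal $1$ up to $L-1$ and fall linearly to $0$ at $L$. By \eqref{green},
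\[Q^\lambda_{[x,\infty)}(\phi f)=\Re Q^\lambda_{[x,\infty)}(\phi^2f,f)+\int\phi'^2|f|^2=\<v,A^+_\infty(x)v\>+\int_{L-1}^L|f|^2,\]
and \eqref{decay} applies.
\end{proof}

We treat the two sides together, as flows in a time $t\in(t_0,t_1]$ that runs towards the cut:
\begin{align*}
\text{left flow:}&&t_0&=0,&t_1&=1,&P(t)&=A^-(t),&U(t)&=V(t)-\lambda;\\
\text{right flow:}&&t_0&=-L,&t_1&=-1,&P(t)&=A_L^+(-t),&U(t)&=V(-t)-\lambda.
\end{align*}
Here $3\le L\le\infty$. For the right flow we write $W(t)$ for $-W(-t)$, which again has Brownian increments. When $t_0$ is finite, solve
\[dY=Z\,dt,\qquad dZ=UY\,dt+dW\,Y,\qquad Y(t_0)=0,\quad Z(t_0)=I.\]
This is the matrix form of \eqref{ode}. On $\Omega_\lambda$ we have $P=ZY^{-1}$ by \eqref{green}, so
\begin{equation}\label{ricc}
dP=(U-P^2)\,dt+dW.
\end{equation}
By Lemma \ref{apriori}(c), equation \eqref{ricc} also holds for $L=\infty$.

Whether or not $\Omega_\lambda$ occurs, $Y^*Z$ is self-adjoint and $Y^*Y+Z^*Z$ is invertible. So $R=Y(Z-zY)^{-1}$ exists for every $z$ in the upper half-plane $\C^+$. It is the resolvent of a self-adjoint matrix that is allowed the eigenvalue $\infty$, and it equals $(P-z)^{-1}$ on $\Omega_\lambda$. Let $m_r(t,z)=\tr R$. We have $dW\,R\,dW=(m_r+(2/\beta-1)R/r)\,dt$ and $Z(Z-zY)^{-1}=I+zR$. Along a deterministic $C^1$ curve $z(t)\in\C^+$, It\^o's formula therefore gives
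\begin{equation}\label{ito}
dm_r=\Big(1+2zm_r+(z'+z^2-U+m_r)\tr R^2+\frac{2/\beta-1}r\tr R^3\Big)dt+d\mathcal M,
\end{equation}
where $d\mathcal M=-\tr(R^2dW)$ and $d\<\mathcal M,\overline{\mathcal M}\>\le2r^{-2}\tr|R|^4\,dt$.

\begin{lem}\label{macro}
For the left flow, and for the right flow with any fixed $L\le\infty$, there are compactly supported probability measures $\nu_t$, $t_0<t\le t_1$, with the following properties. In probability, the empirical spectral measure of $P(t)$ converges weakly to $\nu_t$, and its spectrum converges to $\supp\nu_t$ in Hausdorff distance. The function $m(t,z)=m_{\nu_t}(z)$ is $C^1$ for $z\in\C^+$, and
\begin{equation}\label{pde}
\partial_tm=1+2zm+(z^2-U+m)\,\partial_zm,
\end{equation}
with $m(t_0,z)=0$ if $t_0$ is finite. The edge $b(t)=\inf\supp\nu_t$ is continuous.
\end{lem}
\begin{proof}
Let $t_0$ be finite. In \eqref{ode}, replace $W$ by its linear interpolation on a fine grid and truncate the Picard series. On $\Omega$ this approximates $Y(t)$ and $Z(t)$ in norm, to any accuracy and uniformly in $r$, by fixed polynomials in finitely many increments of $W$. By Gronwall's inequality, $(Z-iY)^*(Z-iY)=Z^*Z+Y^*Y$ is bounded above and below. So the same kind of approximation holds for $(Z-iY)^{-1}$, for the unitary Cayley transform $\mathcal C=I+2iR(t,i)$, and for $\phi(\mathcal C)$ with $\phi$ continuous.

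By Theorem A, the approximating polynomials, evaluated at free semicirculars, converge in norm to an element $a_\phi$. The trace and norm of $\phi(\mathcal C)$ converge to those of $a_\phi$. The traces define a probability measure on the circle. If $\phi$ vanishes on its support, then $a_\phi^*a_\phi$ has trace zero, so $a_\phi=0$ and $\|\phi(\mathcal C)\|\to0$. This proves both convergence statements on $\R\cup\{\infty\}$, and Lemma \ref{apriori}(a) excludes the point $\infty$.

Integrate \eqref{ito} with $z$ constant and let $r\to\infty$. By bounded convergence we get the integrated form of \eqref{pde}. Since $m$ is analytic in $z$ and $|m|\le1/\Im z$, it follows that $m$ is $C^1$. The case $L=\infty$ follows by letting $L\to\infty$ and using Lemma \ref{apriori}(c). Finally, by \eqref{ricc}, $P$ is locally H\"older continuous on $\Omega_\lambda$, uniformly in $r$. Hence $b$ is continuous.
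\end{proof}

The bounds of Lemma \ref{apriori} pass to the supports of the $\nu_t$. We write $\nu^-$ and $\nu^+$ for the limit measures of $A^-$ and $A^+$.

A \emph{characteristic} is a solution of $z'=U-z^2-m(t,z)$ in $\C^+$. By \eqref{pde}, the pair $z(t)$ and $m=m(t,z(t))$ solves the closed system
\begin{equation}\label{char}
z'=U-z^2-m,\qquad m'=1+2zm.
\end{equation}
Write $z=E+i\eta$, $\rho=\Im m$, and $s=\rho/\eta=\int|u-z|^{-2}\nu_t(du)$. Then $s\ge|m|^2$ and
\begin{equation}\label{imag}
\eta'=-2E\eta-\rho,\qquad\rho'=2E\rho+2\eta\Re m,\qquad\Big(\frac1s\Big)'=-1-\frac{4E}s-\frac{2\Re m}{s^2}.
\end{equation}

\begin{lem}\label{flow}
\begin{enumerate}
\item[(a)] Every characteristic continues to all earlier times, and $y=\eta/(1+|z|^2)$ satisfies $(\log y)'\le-s/2+|U|+2$.
\item[(b)] For $t_1-\frac12\le t\le t_1$, the function $m(t,\cdot)$ is bounded on bounded subsets of $\C^+$, uniformly in $t$ and $L$.
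\item[(c)] There is $\hat x$, independent of $L<\infty$, such that every characteristic of the right flow defined on $[-L,-1]$ has $E(t)\le0$ for $t\le-\hat x$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) A computation gives
\[(\log y)'=-s+\frac{2\Re(\bar zm)-2E(1+U)}{1+|z|^2}\le-s+\sqrt s+1+|U|,\]
which implies the inequality. Going backwards, $y$ is therefore bounded below on bounded time intervals, and $z$ stays in a compact subset of $\C^+$.

(b) Suppose that $|z|\le K_0$ and that $M=|m(t,z)|$ is large. Follow the characteristic backwards for time $1/(4M)$. While $|z|\le K_0+1$ and $|m|\le2M$, we have $|z'|\le3M$ and $|m'|\le5(K_0+1)M$. So these two conditions persist, and $|m|\ge M/2$ throughout. Thus $1/s\le4/M^2$, and \eqref{imag} gives $(1/s)'\le-1/2$. At the earliest time, then, $1/(8M)\le1/s\le4/M^2$. This is false for large $M$.

(c) Use the variable $x=-t$, so that $dz/dx=z^2-U+m$. Choose $a$ such that $U\ge2$ and $\supp\nu_t\subset[1,\infty)$ for $x\ge a$. If $x\ge a$ and $E=0$, then $|m|\le1$ and $dE/dx<0$. So once $E\le0$ at some $x\ge a$, this remains true for larger $x$.

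We may assume $L\ge\hat x$. Suppose that $E>0$ on $[a,\hat x-1]$. There $\Re m\ge(1-E)s$, so \eqref{imag} gives $\frac d{dx}(1/s)\ge1+2/s$. Together with Lemma \ref{apriori}(b) this yields
\[\tfrac12\big(e^{2(x-a)}-1\big)\le1/s\le\big(|z|+Cx^{1/\alpha}\big)^2.\]
If $\hat x$ is large, it follows that $|m|\le1$ and $|z|^2\ge100(|U|+1)$ on $[\hat x-2,\hat x-1]$. On this interval of length one,
\[\frac d{dx}\Re\Big(-\frac1z\Big)=\Re\Big(1-\frac{U-m}{z^2}\Big)\ge\frac12.\]
This contradicts $|1/z|\le1/10$.
\end{proof}

\begin{lem}\label{edge}
Each of $\nu^\pm$ has a bounded density. At the lower endpoint $b^\pm$, the density is asymptotic to $c(u-b^\pm)^{1/k}$ for some $c>0$ and some integer $k\ge2$.
\end{lem}
\begin{proof}
Use the left flow, or the right flow with $L=\infty$. The density is bounded by Lemma \ref{flow}(b). For $\zeta\notin[b(t_1),\infty)$, let $(z_t(\zeta),m_t(\zeta))$ solve \eqref{char} backwards from the value $(\zeta,m(t_1,\zeta))$ at time $t_1$.

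Take $\zeta<b(t_1)$ real. As long as its solution exists, $z_t$ and $m_t$ are analytic near $\zeta$ and real on the real axis. For nearby arguments in $\C^+$ the solution is a characteristic, so $z_t\in\C^+$ and $m_t=m(t,z_t)$. It follows that $\partial_\zeta z_t>0$. Inverting $z_t$, we see that $m(t,\cdot)$ has an analytic extension near $z_t(\zeta)$ that is real on the real axis. So $z_t(\zeta)\notin\supp\nu_t$. Since $b$ is continuous, we get $z_t(\zeta)<b(t)$ and $m_t(\zeta)>0$. Then \eqref{char} gives $z_t(\zeta)\ge\zeta-\int_t^{t_1}|U|$.

Thus $z_t(\zeta)$ is bounded on compact time intervals, and so is $m_t(\zeta)$, which solves a linear equation. The solution therefore exists on all of $(t_0,t_1]$. These bounds are uniform as $\zeta\uparrow b(t_1)$, because $m(t_1,\zeta)$ increases to a finite limit. In the limit we obtain a real solution $(\hat z,\hat m)$ on $(t_0,t_1]$ with $\hat z\le b$, $\hat m\ge0$ and $\hat z(t_1)=b(t_1)$.

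We claim that $\hat z(t_2)<b(t_2)$ for some $t_2$. Otherwise the equation for $\hat m$ gives
\[\hat m(t_1)\ge\int_{t_0}^{t_1}\exp\Big(2\int_t^{t_1}b\Big)dt.\]
This integral diverges. Indeed $b(t)\ge1/t-C$ for the left flow, and $b(t)\ge1$ near $-\infty$ for the right flow. The claim follows.

Put $w_0=\hat z(t_2)$ and $b_1=b(t_1)$. For complex $w$ near $w_0$, solve \eqref{char} forwards from $(w,m(t_2,w))$ at time $t_2$, and let $(\Phi(w),\Psi(w))$ be the value at time $t_1$. The functions $\Phi$ and $\Psi$ are analytic, and real on the real axis. Their derivatives do not both vanish at $w_0$, because the flow of \eqref{char} is a local diffeomorphism. As $\zeta\uparrow b_1$, the point $w=z_{t_2}(\zeta)$ increases to $w_0$, and
\[\Phi(w)=\zeta,\qquad\Psi(w)=m(t_1,\zeta).\]

Let $k$ be the order of the zero of $\Phi-b_1$ at $w_0$. Then $w$ is a real analytic function of $(b_1-\zeta)^{1/k}$, with nonzero derivative at $0$. Hence $m(t_1,\zeta)=F((b_1-\zeta)^{1/k})$ with $F$ real analytic at $0$. By the identity theorem this holds on a disc about $b_1$ slit along $[b_1,\infty)$. If $k=1$ then $b_1\notin\supp\nu_{t_1}$, which is false. So $k\ge2$, whence $\Psi'(w_0)\ne0$ and $F'(0)\ne0$. By Stieltjes inversion the density is asymptotic to $\pi^{-1}|F'(0)|\sin(\pi/k)(u-b_1)^{1/k}$.
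\end{proof}

The next proof follows the method of Huang and Landon \cite{HL}, who run the stochastic equation along deterministic characteristics. Lemma \ref{flow} lets us start from $P=\infty$ and use a time interval of growing length.

\begin{lem}\label{rigid}
For every $\theta\in(0,1/5)$, with probability tending to one, the empirical spectral measure of $A^\pm$ is within L\'evy distance $r^{-1+5\theta}$ of $\nu^\pm$.
\end{lem}
\begin{proof}
Use the left flow, or the right flow with $L=\log r$. In the second case $\nu_t$ and $m$ are the deterministic objects that Lemma \ref{macro} attaches to this value of $L$. By Lemma \ref{apriori}(c), passing from $L$ to $\infty$ moves both the empirical measure and $\nu_{t_1}$ by $O(r^{-2})$ in L\'evy distance. So it suffices to compare the empirical measure $\hat\nu$ of $P(t_1)$ with $\nu=\nu_{t_1}$. On $\Omega_\lambda$ both are supported in a fixed interval $(-K_0,K_0)$. Put
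\[\Theta=r^{-1+4\theta},\qquad\mathcal B=\{E+i\eta:|E|\le K_0+2,\ 0<\eta\le2\}.\]
Consider a characteristic that ends at time $t_1$ at a point of $\mathcal B$, with final values $\eta_1,\rho_1$ satisfying $\eta_1\rho_1\ge\Theta$. Along it put $s_r=\tr|R|^2=\Im m_r/\eta$.

\emph{Bounds along the characteristic.} By Lemma \ref{flow}(b) we have $\rho_1\le C$, so $\eta_1\ge c/r$. Since $y\le1/2$, Lemma \ref{flow}(a) gives
\begin{equation}\label{b1}
\int_{t_0}^{t_1}s\,dt\le(\log r)^C.
\end{equation}
For the left flow put $t_2=t_0$. For the right flow put $t_2=-\max(\hat x,x_M,2)$ with $M=\theta^{-1/2}$. On $\Omega_\lambda$, Lemmas \ref{apriori}(b) and \ref{flow}(c) give $s_r\le\theta$ before time $t_2$. Hence
\begin{equation}\label{b2}
\int_{t_0}^{t_2}s_r\,dt\le\theta\log r.
\end{equation}
By Lemma \ref{flow}(b), $z$ and $m$ are bounded on $[t_1-\delta',t_1]$ for a small fixed $\delta'>0$. There $(\eta,\rho)$ solves the linear system \eqref{imag} with bounded coefficients. Also $\eta_1\le C\rho_1$, because $\nu$ has bounded support. If $\delta'$ is small, it follows that $\rho\ge\rho_1/2$ and $\eta(t)\ge c(\eta_1+(t_1-t)\rho_1)$ on this interval. On $[t_2,t_1-\delta']$, Lemma \ref{flow}(a) gives $\eta\ge y\ge c\rho_1$. Therefore
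\begin{equation}\label{b3}
\int_{t_2}^{t_1}\frac{dt}{\eta^2}\le\frac C{\eta_1\rho_1}\le\frac C\Theta.
\end{equation}

\emph{The stochastic estimate.} Let $\Delta=\eta(m_r-m)$ along the characteristic. Then $\Delta(t_0)=0$, and \eqref{ito}, \eqref{char} and \eqref{imag} give
\[d\Delta=(2i\eta+\tr R^2-s)\Delta\,dt+\frac{2/\beta-1}r\,\eta\tr R^3\,dt+\eta\,d\mathcal M.\]
Each of $|\tr R^2|$, $\eta|\tr R^3|$ and $\eta^2\tr|R|^4$ is at most $s_r$. Put $a=(s_r-s)_+$, so that $a\le|\Delta|/\eta^2$, and put $\xi=(1+r^2|\Delta|^2)^{1/2}$. The gradient and Hessian of $w\mapsto(1+|w|^2)^{1/2}$ have norm at most one. So
\[d\xi\le(a\xi+2s_r)\,dt+d\mathcal N,\qquad d\<\mathcal N\>\le2s_r\,dt,\]
for a real martingale $\mathcal N$.

Let $T$ be the first time at which $\xi=r^{3\theta}$, or $\int_{t_0}^ta=\theta\log r+1$, or $t=t_1$. By \eqref{b1}, $\int_{t_0}^Ts_r\le(\log r)^C$. Multiplying by $\exp(-\int a)$ and integrating, we get
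\[\xi(T)\le e\,r^\theta\Big(1+2(\log r)^C+\Big|\int_{t_0}^Te^{-\int_{t_0}^ta}\,d\mathcal N\Big|\Big).\]
By the exponential martingale inequality, the stochastic integral is at most $r^\theta$ outside an event of probability $\exp(-r^\theta)$, for large $r$. Then $\xi(T)<r^{3\theta}$. On $\Omega_\lambda$, the bounds \eqref{b2} and \eqref{b3} give $\int_{t_0}^Ta\le\theta\log r+Cr^{-\theta}$. So neither threshold is reached. Thus $T=t_1$ and $|\Delta(t_1)|\le r^{-1+3\theta}$.

\emph{The distribution functions.} From now on $t=t_1$. Take a union bound over a net of mesh $r^{-10}$. With probability tending to one, $\eta|m_r-m|\le\Theta$ at every point of $\mathcal B$ with $\eta\rho\ge\Theta$. For fixed $E$, both $\eta\rho$ and $\eta\Im m_r$ increase with $\eta$, and $\eta\rho\ge c$ for $\eta\ge1$. From any other point of $\mathcal B$ we can therefore move up until $\eta\rho=\Theta$, and we conclude that $\eta\Im m_r\le2\Theta$ at the original point. So $|\Im(m_r-m)|\le2\Theta/\eta$ on all of $\mathcal B$.

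The gradient estimate for harmonic functions now gives $|\partial_z(m_r-m)|\le C\Theta/\eta^2$ for $|E|\le K_0$ and $\eta\le1$. Integrating down from $\eta=1$, we get $|m_r-m|\le C\Theta/\eta$ there. In particular $\hat\nu$ and $\nu$ give mass at most $C\eta$ to every interval of length $\eta\ge\Theta$.

Let $F(z)=-\pi^{-1}\int\arg(u-z)\,(\hat\nu-\nu)(du)$. By the last bound and a dyadic decomposition, $F(E+i\Theta)$ differs from $(\hat\nu-\nu)((-\infty,E])$ by $O(\Theta\log r)$. Also $|\nabla F|=|m_r-m|/\pi$. So $F$ changes by $O(\Theta\log r)$ along the polygonal path through $-K_0+i\Theta$, $-K_0+i$, $E+i$ and $E+i\Theta$. Hence the two distribution functions differ everywhere by $O(\Theta\log r)$.
\end{proof}

\subsection{Convergence of the ground state}
We now prove Theorem \ref{op}. For admissible $\lambda$ write $\nu^\pm_\lambda$ for the limit measures, and put $\ee(\lambda)=\inf\supp(\nu_\lambda^-\boxplus\nu_\lambda^+)$. By invariance, $A^-+A^+$ has the law of $A^-+OA^+O^*$ with $O$ an independent Haar matrix. By section 2.4, with probability tending to one, $A^\pm$ satisfy the hypotheses of Theorem B with deterministic error terms. The convergence in that theorem is uniform over all such matrices, as one sees by applying it to a worst-case sequence. Conditioning on $A^\pm$, we obtain
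\begin{equation}\label{tw}
\kappa_0(\lambda)^{-1}r^{2/3}\big(\ee(\lambda)-\ee_r(\lambda)\big)\stackrel d\to TW_\beta\qquad(\lambda<\lambda_c).
\end{equation}
In particular $\ee_r\to\ee$ pointwise in probability, so $\ee$ is concave.

\begin{lem}\label{zero}
The function $\ee$ has a zero $\ell<\lambda_c$. It is differentiable there, and $\ee'(\ell)<0$.
\end{lem}
\begin{proof}
For very negative $\lambda$, \eqref{coer} gives $Q^\lambda(f)\ge c|f(1)|^2$, so $\ee(\lambda)>0$. Suppose that $\ee>0$ on all of $(-\infty,\lambda_c)$. Then $\Lambda>\lambda_c-c_0/2$ with probability tending to one. By Lemma \ref{apriori}, $\min\Lambda^\pm\ge\lambda_c+c_0/2$ with probability tending to one. So $\lambda_c$ is admissible, which is false. Hence $\ee$ has a zero $\ell<\lambda_c$, and by concavity both one-sided derivatives at $\ell$ are negative.

It remains to find a differentiable function that touches $\ee$ from below at $\ell$. We use a simple form of Lehner's argument \cite{L}. Suppose that $\omega^\pm<\inf\supp\nu_\lambda^\pm$ and that $m_{\nu_\lambda^\pm}(\omega^\pm)=m_*$ for both signs. Let $a^\pm$ be multiplication by $u-\omega^\pm$ on $L^2(\nu_\lambda^\pm)$. By the Cauchy--Schwarz inequality, $|\<1,\phi\>|^2\le m_*\<\phi,a^\pm\phi\>$. On the free product of the two Hilbert spaces this says that $a^\pm\ge\Pi^\pm/m_*$. Here $\Pi^\pm$ projects on the span of the vacuum and of the tensors whose first factor does not come from $L^2(\nu_\lambda^\pm)$. Since $\Pi^-+\Pi^+\ge I$, we get
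\begin{equation}\label{lehner}
\ee(\lambda)\ge\omega^-+\omega^++1/m_*.
\end{equation}

Now take $\omega^\pm$ and $m_*$ from \eqref{sub} at $\lambda=\ell$. By Lemmas \ref{apriori}(d) and \ref{macro}, on events of probability tending to one, $\tr(A^\pm-\omega)^{-1}$ is analytic and uniformly bounded for $(\lambda,\omega)$ in a fixed complex neighborhood of $(\ell,\omega^\pm)$. For real arguments in this neighborhood, $\omega$ stays a fixed distance below the spectrum. Take expectations on these events and apply Vitali's theorem. We find that $m_{\nu^\pm_\lambda}(\omega)$ is real analytic near $(\ell,\omega^\pm)$.

Its derivative in $\omega$ is positive. So for $\lambda$ near $\ell$ there are analytic functions $\omega^\pm(\lambda)$ with $m_{\nu_\lambda^\pm}(\omega^\pm(\lambda))=m_*$. For these, \eqref{lehner} holds near $\ell$, with equality at $\ell$.
\end{proof}

Fix $\delta>0$ with $\ell+2\delta<\lambda_c$. With probability tending to one, $\ee_r$ is concave on $[\ell-2\delta,\ell+2\delta]$, positive at $\ell-\delta$ and negative at $\ell+\delta$. Its zero $\Lambda_r$ then lies within $\delta$ of $\ell$, and
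\[\ee_r(\ell)=d_r\,(\ell-\Lambda_r),\]
where $d_r$ lies between the slopes of the chords of $\ee_r$ over $[\ell-2\delta,\ell-\delta]$ and $[\ell+\delta,\ell+2\delta]$. Let $r\to\infty$ and then $\delta\to0$. By Lemma \ref{zero}, $d_r\to\ee'(\ell)<0$ in probability. Since $\ee(\ell)=0$, the limit \eqref{tw} at $\lambda=\ell$ proves Theorem \ref{op}, with $\kappa=\kappa_0(\ell)/|\ee'(\ell)|$.

\subsection{Convergence of the product}
From now on $V(x)=\gamma x/2$. Note that $\eps^3\asymp r/n$.

\begin{lem}\label{couple}
Let $p,q$ be as in Theorem \ref{prod}, and let $1\le r\le n^{1/5}$. The matrices can be coupled with $W$ so that, with probability tending to one,
\[\Big|\frac{\lambda_{\max}-\mu_p\mu_q}{\sigma_n}+\Lambda_r\Big|\le\eps^{1/2}(\log n)^C.\]
\end{lem}
\begin{proof}
In this proof $O(\cdot)$ allows a factor $(\log n)^C$, and we discard events of vanishing probability. Since $(K_r)$ is tight, it suffices to work on $\Omega$ with an arbitrary fixed $K$. Put $L=\eps^{-1/2}\log^2n$ and
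\[h=\frac1{D_n\eps^2}\Big(2I-\frac{X^p}{\mu_p}-\frac{X^q}{\mu_q}\Big).\]
Cut $v\in\F^n$ into consecutive blocks $v_1,v_2,\dots$ of length $r$, the last one possibly shorter. Call $v$ \emph{near} if $v_k=0$ for $k\eps>2L$, and \emph{far} if $v_k=0$ for $k\eps<L$.

\emph{The coupling.} The first $2L/\eps+2$ blocks contain $O(n\eps^{3/2})$ rows. In these rows, quantile coupling gives $\chi_{\beta j}/\sqrt\beta=\sqrt j+g+O(n^{-1/2})$ with $g\sim N(0,1/(2\beta))$, simultaneously for all the chi entries. For $i=p,q$ put $w_i=\sqrt{n/\mu_i}$ and write
\[B^i/\sqrt{\mu_i}=J_i+\mathcal E_i,\qquad(J_iv)_k=v_k+w_i(v_{k+1}-v_k).\]
Expand the square roots. On these rows, up to an operator of norm $O(\eps^3)$,
\[(\mathcal E_iv)_k=\frac1{\sqrt{\mu_i}}\Big[\Big(N^i_k-\frac{kr}{2\sqrt i}\Big)v_k+\Big(\tilde N^i_k-\frac{kr}{2\sqrt n}\Big)v_{k+1}\Big].\]
Here the $N_k^i$ are upper triangular and the $\tilde N_k^i$ lower triangular. They are independent, with standard Gaussians off the diagonal and $N(0,1/(2\beta))$ variables on it. So $\mathcal E_i$ has norm $O(\eps^{3/2})$ on these rows. The sum of $N_k^i+\tilde N_k^i$ and its adjoint is $\sqrt2\,G_k^i$, where the $G^i_k$ are independent copies of $G_r$. For these $k$ define
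\[W(k\eps)-W((k-1)\eps)=-\frac{\sqrt2}{D_n\eps}\Big(\frac{G_k^p}{\sqrt{\mu_p}}+\frac{G_k^q}{\sqrt{\mu_q}}\Big).\]
The variance is correct because $2S_n/(D_n\eps)^2=\eps/r$. Complete $W$ with independent Brownian bridges and increments. Its oscillation on each of these cells is $O(\eps^{1/2})$.

\emph{Comparison of the forms.} Let $v$ be near, and let $f$ be piecewise linear with $f(0)=0$ and $f(k\eps)=\eps^{-1/2}v_k$. Then $\|f\|\le|v|$ and $|v|^2=\|f\|^2+O(\eps)\|f\|_{H^1}^2$. We have
\begin{align*}
|v|^2-|J_iv|^2&=w_i(1-w_i)\eps^2\|f'\|^2+w_i^2|v_1|^2,\\
2\Re\<J_iv,\mathcal E_iv\>+|\mathcal E_iv|^2&=\sum_k\Big\<v_k,\Big(\sqrt{\frac2{\mu_i}}\,G^i_k-\frac{kr}{\sqrt{ni}}\Big)v_k\Big\>+O(\eps^{5/2})\|f\|^2_{H^1}.
\end{align*}
In the second line we replaced $v_{k+1}$ by $v_k$, using $\sum|v_{k+1}-v_k|^2\le\eps^2\|f'\|^2$.

Sum over $i$ and divide by $D_n\eps^2$. The coefficient of $\|f'\|^2$ becomes $1$, and the potential at block $k$ becomes $\gamma_nk\eps/2$. Since $\gamma_n-\gamma=O(\eps)$, replacing the potential sum by $\int V|f|^2$ costs $O(\eps L)\|f\|_{H^1}^2$. By \eqref{parts} on each cell, replacing the noise sum by $\int\<f,dWf\>$ costs $O(\eps^{1/2})\|f\|^2_{H^1}$. Hence, for some $c_n\in[0,C]$,
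\begin{equation}\label{forms}
\<v,(h-\Lambda)v\>=Q^\Lambda(f)+c_n\eps^{-2}|v_1|^2+O(\eps^{1/2})\|f\|_{H^1}^2.
\end{equation}

\emph{The upper bound on $\lambda_{\max}$.} We have $Q^\Lambda(f)\ge0$, and $\|f\|_{H^1}^2\le C(Q^\Lambda(f)+|v|^2)$ by \eqref{coer}. So \eqref{forms} gives $h\ge\Lambda-O(\eps^{1/2})$ on near vectors.

If $v$ is far, then $B^iv$ involves only rows with index at least $r(L/\eps-2)$. Every chi entry satisfies $\chi_{\beta j}/\sqrt\beta\le\sqrt j+\log n$, and the Gaussian part of the band has norm at most $C\sqrt r\log n$. Thus
\[|B^iv|\le\sqrt{\mu_i}\,\big(1-c\eps^2L+C\eps^{3/2}\log n\big)|v|,\]
and $h\ge cL\ge\Lambda$ on far vectors.

Choose real functions with $\phi_1^2+\phi_2^2=1$ and Lipschitz constant $C/L$, such that $\phi_1=1$ on $[0,L]$ and $\phi_1=0$ on $[2L,\infty)$. Let $\phi_j$ act on block $k$ as the number $\phi_j(k\eps)$. The matrix $h$ is block tridiagonal, with norm at most $C\eps^{-2}$. The blocks of $h-\phi_1h\phi_1-\phi_2h\phi_2$ are $\frac12h_{kl}\sum_j(\phi_j(k\eps)-\phi_j(l\eps))^2$, so its norm is at most $CL^{-2}$. It follows that $h\ge\Lambda-O(\eps^{1/2})$ on all of $\F^n$.

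Now $\lambda_{\max}=\|B^p(B^q)^*\|^2$. The inequality $2\|AB^*\|\le\|A^*A+B^*B\|$ of Bhatia and Kittaneh \cite{BK} gives
\begin{equation}\label{upper}
\sqrt{\frac{\lambda_{\max}}{\mu_p\mu_q}}\le1-\frac{D_n\eps^2}2\Lambda+O(\eps^{5/2}).
\end{equation}

\emph{The lower bound on $\lambda_{\max}$.} Let $\psi$ be a normalized ground state of $H$. By \eqref{ode},
\[\psi'(y)-\psi'(x)=(W(y)-W(x))\psi(y)+\int_x^y\big((V-\Lambda)\psi-(W-W(x))\psi'\big).\]
By \eqref{decay}, this has norm at most $C(y-x)^{1/3}e^{-x/2}$ for $x\le y\le x+1$. Let $v$ be the near vector with $v_k=\sqrt\eps\,\psi(k\eps)$ for $k\eps\le2L$. The effect of the truncation is smaller than any power of $\eps$. So $\|f-\psi\|_*=O(\eps^{1/3})$ and $|v_1|=O(\eps^{3/2})$, and the second differences of $(v_k)$ have Euclidean norm $O(\eps^{4/3})$.

Since $Q^\Lambda(f)=Q^\Lambda(f-\psi)=O(\eps^{2/3})$, equation \eqref{forms} gives $\<v,(h-\Lambda)v\>=O(\eps^{1/2})$. Also $I-J_i^*J_i$ acts on $v$ as a combination of the second difference and the projection on the first block. Hence $|(I-X^i/\mu_i)v|=O(\eps^{4/3})$. Put $Y_i=(X^i/\mu_i)^{1/2}$. Since $|1-\sqrt t|\le|1-t|$ for $t\ge0$, we also have $|(I-Y_i)v|=O(\eps^{4/3})$. Finally,
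\[\sqrt{\frac{\lambda_{\max}}{\mu_p\mu_q}}\,|v|^2=\|Y_pY_q\|\,|v|^2\ge\Re\<Y_pv,Y_qv\>=|v|^2-\frac{D_n\eps^2}2\<v,hv\>-\frac12|(Y_p-Y_q)v|^2.\]
The last term is $O(\eps^{8/3})$, and $|v|\to1$. So \eqref{upper} also holds in the reverse direction, and squaring proves the lemma.
\end{proof}

For fixed $r$, Lemma \ref{couple} gives the convergence in Theorem \ref{prod}(i). When $r=1$, the change of variable $x=(2/\gamma)^{1/3}y$ turns $H$ into
\[\Big(\frac\gamma2\Big)^{2/3}\Big(-\frac{d^2}{dy^2}+y+\frac2{\sqrt{\gamma\beta}}\,B'(y)\Big)\]
with $B$ a standard Brownian motion, and \cite{RRV} identifies the law. If $r\le n^{1/5-\delta}$, then
\[r^{2/3}\eps^{1/2}(\log n)^C\asymp(r^5/n)^{1/6}(\log n)^C\to0.\]
So part (ii) follows from Lemma \ref{couple} and Theorem \ref{op}.

\section{Some remarks}
For $p=q$ the doubled parameter already fails at $r=2$. In this case $V(x)=x$. Let $\tilde W$ be the matrix Brownian motion with parameter $2\beta$, so that its entries are complex or quaternion. Let $\tilde\Lambda$ be the ground state energy of $-d^2/dx^2+x+\sqrt2\,\tilde W'$. By \cite{BV} and rescaling, $-r^{2/3}\tilde\Lambda\sim TW_{2\beta}$. We can write $\sqrt2\,\tilde W=W+W^\perp$, where $W^\perp$ is an independent antisymmetric matrix Brownian motion multiplied by a new imaginary unit.

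The form of $W^\perp$ vanishes on $\F^r$-valued functions, so $\tilde\Lambda\le\Lambda_r$. Equality would make a ground state $\psi$ of $H$ a ground state of the larger operator, and this forces $\int_0^xdW^\perp\psi=0$ for all $x$. Given $W$, that has probability zero if $r\ge2$. Thus $-r^{2/3}\Lambda_r$ has the law $TW_{2\beta}$ for $r=1$, and is strictly stochastically smaller for every $r\ge2$. This is at odds with \cite[Corollary 1.4]{RV}, which asserts equality for $r=2$. The reason appears to be that It\^o's formula gives the repulsion coefficient $2/\gamma$, rather than $2$, in equation (1.5) of that paper.

The constants $\ell$ and $\kappa$ are determined by \eqref{pde} and a free convolution, but we have not found them in closed form. For $V(x)=\gamma x/2$, eliminating $m$ from \eqref{char} on the left flow gives the second Painlev\'e equation
\[z''=2z^3-(\gamma x-2\lambda)z+\frac\gamma2-1.\]
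At the classical value $\gamma=1$ it has solutions built from Airy functions, and there $\ell=0$ and $\kappa=2^{-2/3}$. It would be interesting to express both constants through Painlev\'e transcendents for general $\gamma$.

Theorem \ref{prod} says nothing about bandwidths between $n^{1/5}$ and $n$. We expect $TW_\beta$ throughout that range. Our restriction comes only from Lemma \ref{couple}, but for wide bands the centering should acquire further corrections and the continuum operator should no longer be accurate enough. We have also treated only the extreme eigenvalue, and only Gaussian noise. The invariance of the Gaussian ensembles is what puts the two sides of the cut in Haar position, so other kinds of noise would need a further argument.

\end{document}
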